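# Update Order Decides How High Tabular TD Drives the Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected tabular temporal-difference (TD) learning decreases the stationary-weighted absolute Bellman error in whatever order the states are updated, although it can increase the squared Bellman error. We ask how large the order of updates can make the Bellman error. For expected updates we give the exact answer for every convex loss. The squared Bellman error can grow by a factor arbitrarily close to $1/(1-\gamma^2)$, and never by more. Ordinary on-policy TD approaches this worst case at every step size. Under uniform state selection the worst factor falls to $\Theta(\sqrt H)$, where $H=1/(1-\gamma)$. The proofs represent each asynchronous iterate as a multistep return with a nondecreasing random lookahead. We then study sampled TD with step size $\alpha\le1/2$ and noise level $\sigma$. The worst long-run absolute Bellman error at the updated states has order $\sigma\sqrt\alpha$ under uniform selection, $\sigma\sqrt{\alpha H}$ under orders fixed in advance, and $\sigma H\sqrt\alpha$ under adaptive orders. The last two rates are tight up to a factor $\log H$.

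## 1 Introduction

TD learning (Sutton 1988) evaluates a policy by moving each value estimate toward a target built from other estimates. The order of these updates may come from a trajectory, a sweep, a replay buffer, or a priority rule. Progress is commonly monitored through a loss on the Bellman error $\delta_v$, of the form

$$BE_\rho(v)=\sum_s d(s)\,\rho\big(\delta_v(s)\big),\tag{1}$$

where $d$ is the stationary distribution. We write $BE_p$ when $\rho(x)=|x|^p$.

Anonymous (2026) proved that $BE_1$ decreases under every nontrivial expected one-state update. That paper also gives an example in which $BE_2$ rises by about 18%, and its finite-sample bound requires independently selected states. The order is therefore known to be harmless for one loss and in the absence of noise. How much harm can it do otherwise?

Our main result answers this exactly for expected updates. For every convex $\rho$, the worst growth of $BE_\rho$ over all chains and schedules is given by a formula involving only $\rho$ and $\gamma$ (Theorem 1). For the squared loss it equals $1/(1-\gamma^2)$, about 50 when $\gamma=0.99$. The formula also identifies every convex loss that TD always descends (Corollary 1).

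The same method gives a sharp bound on the cumulative squared Bellman error (Theorem 3). We use this bound, together with the descent of $BE_1$, to obtain finite-sample guarantees with no assumption on coverage or mixing. Here the order determines the power of the horizon (Theorems 4 and 5):

| Order of updates | Worst growth of $BE_2$ | Worst noise floor, $\alpha\le 1/2$ |
|---|---|---|
| independent and uniform | $\Theta(\sqrt H)$ | $\Theta(\sigma\sqrt\alpha)$ |
| fixed in advance | $1/(1-\gamma^2)$ | $\widetilde\Theta(\sigma\sqrt{\alpha H})$ |
| adaptive | $1/(1-\gamma^2)$ | $\widetilde\Theta(\sigma H\sqrt\alpha)$ |

The notation $\widetilde\Theta$ hides one factor of $\log H$. No entry depends on the number of states or on $\min_s d(s)$.

## 2 Background and Notation

Fix a finite Markov reward process with irreducible transition matrix $P$, stationary distribution $d$, mean rewards $r$, and discount $\gamma\in(0,1)$. The Bellman error of $v$ is $\delta_v=r+\gamma Pv-v$, and it vanishes only at the value function $v_\pi$. Let

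$$H=\frac1{1-\gamma},\qquad \kappa=\frac{1+\gamma}{1-\gamma},\qquad \|x\|_p^p=\sum_s d(s)|x(s)|^p .$$

Inner products are also weighted by $d$. Jensen's inequality and stationarity give $\|Px\|_p\le\|x\|_p$. The vector $\mathbf 1_s$ is the indicator of state $s$. A *loss* is a convex function $\rho:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$.

**Expected TD.** A *schedule* is an array of step sizes $\alpha_t(s)\in[0,1]$. It produces the iterates

$$v_{t+1}(s)=v_t(s)+\alpha_t(s)\,\delta_t(s),\qquad \delta_t=\delta_{v_t},\qquad e_t=v_t-v_\pi .\tag{2}$$

A one-state update has a single nonzero step size. The mean update for a sampling distribution $\mu$ has $\alpha_t(s)=\alpha\mu(s)$. A bound valid for all schedules also covers rules that inspect the iterates, since every run realizes some schedule.

**Absolute descent.** Theorem 1 of Anonymous (2026) states that, for $\alpha\in(0,1]$,

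$$BE_1\big(v+\alpha\delta_v(s)\mathbf 1_s\big)\le BE_1(v)-\alpha(1-\gamma)\,d(s)\,|\delta_v(s)| .\tag{3}$$

Its proof uses stationarity but not aperiodicity.

**Cycles.** The *$n$-cycle* has states $0,\dots,n-1$ and deterministic transitions $k\to k+1 \pmod n$. The examples in Sections 3 and 4 can be made aperiodic by using $(1-\varepsilon)P+\varepsilon I$. This preserves $d$ and changes any finite run continuously.

## 3 Ascent under Asynchronous Updates

We first express the iterates through a single trajectory. Fix a schedule. Let $X_0,X_1,\dots$ follow $P$, and let $c_t(s)\sim\mathrm{Bernoulli}(\alpha_t(s))$ be coins, independent of each other and of the trajectory. For $j\ge0$ define

$$N_0(j)=j,\qquad N_{t+1}(j)=N_t\big(j+c_t(X_j)\big).\tag{4}$$

Thus $N_t(j)$ is the final position of a walker that starts at position $j$ of the trajectory. The walker reads the coins from time $t-1$ back to time $0$, and advances whenever the coin of its current state is $1$. Put

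$$A_t=N_t(0),\quad B_t=N_t(1),\quad J_t=\{k:A_t\le k<B_t\},\quad G_k=\sum_{i<k}\gamma^i r(X_i)+\gamma^k v_0(X_k).$$

We write $\mathbb E_s$ when $X_0=s$ and $\mathbb E_d$ when $X_0\sim d$.

**Lemma 1 (Random lookahead).** *We have $A_t\le B_t$. Also $A_{t+1}=B_t$ if $c_t(X_0)=1$, and $A_{t+1}=A_t$ otherwise. For every state $s$ and every function $g$ on the states,*

$$v_t(s)=\mathbb E_sG_{A_t},\qquad \delta_t(s)=\mathbb E_s[G_{B_t}-G_{A_t}]=\mathbb E_s\sum_{k\in J_t}\gamma^k\delta_0(X_k),\tag{5}$$

$$\mathbb E_d\sum_{k\in J_t}g(X_k)=\sum_s d(s)g(s).\tag{6}$$

*Proof.* Each map $j\mapsto j+c_t(X_j)$ is nondecreasing, so $N_t$ is nondecreasing and $A_t\le B_t$. Moreover $j\le N_t(j)\le j+t$. The description of $A_{t+1}$ is (4) at $j=0$.

The first identity in (5) holds at $t=0$. Suppose it holds at time $t$. By (4), $B_t-1$ is the value of $A_t$ for the shifted trajectory $X_1,X_2,\dots$. The Markov property then gives $\mathbb E_sG_{B_t}=r(s)+\gamma(Pv_t)(s)$. The coin $c_t(s)$ is independent of the trajectory and of $(A_t,B_t)$, so

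$$\mathbb E_sG_{A_{t+1}}=(1-\alpha_t(s))\,\mathbb E_sG_{A_t}+\alpha_t(s)\,\mathbb E_sG_{B_t}=v_{t+1}(s).$$

This proves the first two identities in (5).

The event $\{N_t(j)\le k\}$ depends only on the coins and on $X_0,\dots,X_k$, because a walker that passes position $k$ never returns. The same is therefore true of $\{k\in J_t\}$. Given these variables, $G_{k+1}-G_k$ has mean $\gamma^k\delta_0(X_k)$. Writing $G_{B_t}-G_{A_t}$ as a sum of such increments proves the third identity.

Nothing so far uses $\gamma<1$, and $J_t$ does not depend on $\gamma$, $r$, or $v_0$. Apply (5) with $\gamma=1$, $r=g$, and $v_0=0$. The left side of (6) becomes $d^\top(g+Pv_t-v_t)=d^\top g$. □

By (5), each current Bellman error averages discounted sums of initial ones. By (6), each initial error is counted once on average. The only source of growth is that several errors can gather at one state. To measure this effect, define

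$$\Gamma(\rho)=\sup\left\{\frac{\rho\big(\sum_{k<n}\gamma^kx_k\big)}{\sum_{k<n}\rho(x_k)}\;:\;n\ge2,\ x\in\mathbb R^n\setminus\{0\}\right\}\in[1,\infty].$$

**Theorem 1 (Exact worst-case ascent).** *For every loss, chain, schedule, $v_0\ne v_\pi$, and $t\ge0$,*

$$BE_\rho(v_t)\le\Gamma(\rho)\,BE_\rho(v_0).\tag{7}$$

*No smaller constant is valid for any one of the following classes:*

1. *one-state updates with step size $1$;*
2. *mean on-policy updates ($\mu=d$), with any given $\alpha\in(0,1]$;*
3. *one-state updates at states drawn independently from $d$, with any given $\alpha\in(0,1]$ and an expectation on the left of (7).*

*For $p>1$ and $q=p/(p-1)$, we have $\Gamma(|\cdot|^p)=(1-\gamma^q)^{1-p}$. In particular,*

$$BE_2(v_t)\le\frac{BE_2(v_0)}{1-\gamma^2}.$$

*Proof.* By (5), Jensen's inequality, and the definition of $\Gamma$,

$$\rho(\delta_t(s))\le\mathbb E_s\,\rho\Big(\sum_{k\in J_t}\gamma^k\delta_0(X_k)\Big)\le\Gamma(\rho)\,\mathbb E_s\sum_{k\in J_t}\rho(\delta_0(X_k)).$$

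Averaging over $s\sim d$ and using (6) gives (7).

For class 1, fix $x$ and take the $n$-cycle with $r(k)=x_k$ and $v_0=0$. Update the states $n-1,n-2,\dots,1$ in that order. Their Bellman errors become zero, and the error at state $0$ becomes $\sum_k\gamma^kx_k$. This realizes the ratio in the definition of $\Gamma$.

For class 2, split state $0$ into $m$ identical copies, entered uniformly from state $n-1$. Each copy has stationary probability $1/(nm)$, and every other state has probability $1/n$. The copies keep equal values. The mean update is thus a run on the $n$-cycle with step size $\alpha/(nm)$ at state $0$ and $\alpha/n$ elsewhere.

For fixed $t$, letting $m\to\infty$ gives the run with state $0$ frozen. As $t\to\infty$, that run converges to the final vector of class 1, by induction on the states $n-1,\dots,1$. The same ratio is therefore approached.

In class 3, $\mathbb Ev_t$ follows the mean update, and $\mathbb E\,BE_\rho(v_t)\ge BE_\rho(\mathbb Ev_t)$ by convexity. The example for class 2 therefore applies.

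Finally, Hölder's inequality gives $|\sum_{k<n}\gamma^kx_k|^p\le(\sum_{k<n}\gamma^{qk})^{p-1}\sum_{k<n}|x_k|^p$, with equality at $x_k=\gamma^{(q-1)k}$. Let $n\to\infty$. □

Theorem 1 shows in what sense the absolute loss is special. Below, $\rho'(0\pm)$ are the one-sided derivatives at zero, and $\rho'(\pm\infty)$ are the limiting slopes.

**Corollary 1 (The losses that TD descends).** *Fix $\gamma$. Then $BE_\rho$ is nonincreasing under every expected one-state update on every chain if and only if*

$$\gamma\,\rho'(+\infty)\le\rho'(0+)\qquad\text{and}\qquad\gamma\,|\rho'(-\infty)|\le|\rho'(0-)| .\tag{8}$$

*This holds for all $\gamma$ if and only if $\rho$ is linear on each half-line. Among even losses, only multiples of $|x|$ qualify for all $\gamma$.*

*Proof.* By Theorem 1, monotonicity is equivalent to $\Gamma(\rho)=1$. This is in turn equivalent to

$$\rho(x+\gamma y)\le\rho(x)+\rho(y)\quad\text{for all }x,y,\tag{9}$$

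by taking $n=2$ in one direction and by induction on $n$ in the other.

Subtract $\rho(x)$ from (9), divide by $|y|$, and let $y\to0$ from either side. Since $x$ is arbitrary, this gives (8). Conversely, under (8) and for $y>0$,

$$\rho(x+\gamma y)-\rho(x)\le\gamma y\rho'(+\infty)\le y\rho'(0+)\le\rho(y).$$

The case $y<0$ is symmetric. Letting $\gamma\to1$ in (8) forces a constant slope on each half-line. □

No loss that is differentiable at zero qualifies. The Huber loss, for example, is quadratic near zero and so has $\Gamma\ge1/(1-\gamma^2)$.

The factor in Theorem 1 is paid only once over a run.

**Corollary 2 (Convergence rate).** *Suppose the first $t$ steps split into $m$ consecutive rounds, in each of which every state receives a step size of at least $a$ at some time. Then*

$$BE_2(v_t)\le\frac{\big(1-a(1-\gamma^2)\big)^m}{1-\gamma^2}\,BE_2(v_0).$$

*For $a=1$, the factor $\gamma^{2m}/(1-\gamma^2)$ is optimal for every $m\ge1$, even for sweeps in a fixed order.*

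*Proof.* By (5) and Cauchy–Schwarz,

$$\delta_t(s)^2\le\frac{\mathbb E_s\gamma^{2A_t}}{1-\gamma^2}\;\mathbb E_s\sum_{k\in J_t}\delta_0(X_k)^2 .$$

Given the trajectory and the coins already read, the walker advances during a round with probability at least $a$. Hence $\mathbb E_s\gamma^{2A_t}\le(1-a+a\gamma^2)^m$. Now apply (6).

For optimality, use the $(n+m)$-cycle with $\delta_0(k)=\gamma^k$ for $k<n$ and zero elsewhere. A full update at $k$ moves its Bellman error to $k-1$ and multiplies it by $\gamma$. Sweep in the order $n,n+1,\dots,n+m-1$, followed by $n-1,n-2,\dots,0$. The first sweep gathers all the error at one state, with value $\gamma\sum_{k<n}\gamma^{2k}$. Each of the next $m-1$ sweeps moves it by one state. The final ratio is $\gamma^{2m}\sum_{k<n}\gamma^{2k}$. □

Drawing states from $d$ gives no protection against ascent. Drawing them uniformly does.

**Theorem 2 (Uniform selection).** *Apply expected one-state updates with step size $\alpha\in(0,1]$ at independent uniform states of an $n$-state chain. With $\lambda=\alpha t/n$,*

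$$\mathbb E\,BE_2(v_t)\le2\big(1+\pi\sqrt\lambda\big)\,e^{-(1-\gamma^2)\lambda}\,BE_2(v_0).$$

*The supremum of $\mathbb E\,BE_2(v_t)/BE_2(v_0)$ over chains, $v_0$, $\alpha$, and $t$ lies between $0.3\sqrt H$ and $5\sqrt H$.*

Appendix A contains the proof. The mean update with uniform $\mu$ never increases $BE_2$, since $\|P\|_2\le1$. The factor $\sqrt H$ thus comes entirely from fluctuations in the order.

## 4 A Cumulative Bound for Expected TD

Summing (3) bounds the total absolute Bellman error that a run encounters. The squared error has no such one-step inequality, but the summed version survives.

**Theorem 3 (Cumulative Bellman error).** *For every schedule and every $p\ge1$,*

$$\sum_{t\ge0}\sum_s\alpha_t(s)\,d(s)\,|\delta_t(s)|^p\le\frac{(1+\gamma)^p}{1-\gamma^p}\,\|v_0-v_\pi\|_p^p .\tag{10}$$

*The constant is optimal, even for one-state updates. It equals $\kappa$ for both $p=1$ and $p=2$.*

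*Proof.* The errors $e_t$ follow (2) with zero rewards and the same $\delta_t$. We may therefore take $G_k=\gamma^ke_0(X_k)$. Lemma 1, Jensen's inequality, and the independence of $c_t(s)$ give

$$\alpha_t(s)|\delta_t(s)|^p\le\alpha_t(s)\,\mathbb E_s|G_{B_t}-G_{A_t}|^p=\mathbb E_s|G_{A_{t+1}}-G_{A_t}|^p .$$

By convexity, $|G_j-G_k|^p\le(1+\gamma)^{p-1}\big(|G_j|^p+\gamma^{1-p}|G_k|^p\big)$. The sequence $A_t$ is nondecreasing and starts at $0$. It therefore leaves each $k\ge0$ at most once and enters each $k\ge1$ at most once. Consequently,

$$\sum_t|G_{A_{t+1}}-G_{A_t}|^p\le(1+\gamma)^{p-1}\Big(\sum_{k\ge0}|G_k|^p+\gamma^{1-p}\sum_{k\ge1}|G_k|^p\Big).$$

Since $\mathbb E_d|G_k|^p=\gamma^{pk}\|e_0\|_p^p$, taking expectations proves (10).

For optimality, take an even $n$-cycle with $r=0$ and $v_0(k)=(-1)^k$. Sweep in increasing order with step size $1$. In sweep $i\ge1$, every state $k\le n-1-i$ is updated with $|\delta|=(1+\gamma)\gamma^{i-1}$. Let $n$, and then the number of sweeps, tend to infinity. □

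## 5 Finite-Sample Guarantees under Any Order

We now consider sampled TD with a constant step size $\alpha\in(0,1]$ and deterministic $v_0$. A state $s_t$ is selected, a fresh reward and successor are drawn, and

$$v_{t+1}=v_t+\alpha\big(\delta_t(s_t)+\eta_t\big)\mathbf 1_{s_t}.\tag{11}$$

Given the past and $s_t$, the noise $\eta_t$ has mean zero. We assume that its conditional variance is at most $\sigma^2$, with $\sigma>0$. Such a $\sigma$ exists whenever the rewards are bounded, because the iterates are then bounded.

An arbitrary order may neglect a state forever, so we measure the Bellman error at the updated states, with the weights that appear in (3):

$$\mathcal E_T=\frac1{W_T}\,\mathbb E\sum_{t<T}d(s_t)\,|\delta_t(s_t)|,\qquad W_T=\mathbb E\sum_{t<T}d(s_t).$$

Under independent uniform selection, $\mathcal E_T$ is exactly the time average of $\mathbb E\,BE_1(v_t)$. We call $\limsup_T\mathcal E_T$ the *noise floor*. Note that $W_T\to\infty$ for every order.

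**Theorem 4 (Finite-sample bounds).** *Let $T\ge1$.*

*(a) If each $s_t$ is drawn independently of the past from a full-support distribution $\mu$, and $\alpha<1$, then*

$$\frac1T\sum_{t<T}\mathbb E\,BE_2(v_t)\le\frac{\alpha\sigma^2}{1-\alpha}+\frac{\sum_sd(s)e_0(s)^2/\mu(s)}{\alpha(1-\alpha)T}.$$

*For uniform $\mu$, the right side also bounds $\mathcal E_T^2$.*

*(b) If the sequence $(s_t)$ is fixed in advance, then*

$$\mathcal E_T^2\le\kappa\,\alpha\sigma^2+\frac{\kappa\|e_0\|_2^2}{\alpha W_T}.$$

*(c) If $s_t$ depends arbitrarily on the past, then*

$$\mathcal E_T\le4H\sigma\sqrt\alpha+\frac{H\,BE_1(v_0)}{\alpha W_T}.$$

Part (c) covers single trajectories and priority rules. The next theorem shows that all three powers of $H$ are necessary. Let $L$ be the least positive integer with $(1-\alpha)^L\le1/H$, and put $\ell=\alpha L$. Then $\ell\le1+\log H$, and $\ell=1$ when $\alpha=1$.

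**Theorem 5 (Lower bounds).** *There is a universal $c>0$ such that the following hold for all $H\ge6$ and $\alpha\in(0,1]$, with $v_0=0$ and independent $\mathcal N(0,\sigma^2)$ rewards.*

*(a) On the 2-cycle, uniform selection gives $\liminf_T\mathcal E_T\ge c\,\sigma\sqrt\alpha$.*

*(b) On the 3-cycle, some fixed periodic order gives $\liminf_T\mathcal E_T\ge c\,\sigma\sqrt{\alpha H}/\ell$.*

*(c) On the 3-cycle, some adaptive order gives $\liminf_T\mathcal E_T\ge c\,\sigma H\sqrt\alpha/\ell$.*

The two theorems are proved in Appendices B and C. In Theorem 5(b), the order sustains an oscillation that remembers about $H$ independent noise terms. The order in (c) also decides, once per block of updates, whether to repeat the block. That decision biases the noise terms toward the sign of the oscillation, so their sum has order $H$ instead of $\sqrt H$.

## 6 Related Works

The closest work is Anonymous (2026), from which we take inequality (3) and the observation that $BE_2$ can increase. Frommer & Szyld (2022) earlier used weighted $\ell_1$ residuals to analyze randomized and greedy relaxation for linear systems. Converting (3) by norm equivalence bounds the growth of $BE_2$ by $1/\min_sd(s)$. The nonexpansiveness of $P$ in $\|\cdot\|_2$ (Tsitsiklis & Van Roy 1997) covers updates that give all states the same step size.

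Standard interpolation offers a stronger baseline. The map $\delta_0\mapsto\delta_t$ has norm at most $1$ in $\|\cdot\|_1$ and at most $H$ in the maximum norm. The Riesz–Thorin theorem thus bounds the growth of $BE_2$ by $H$. A similar argument gives (10) for $p=2$ with an extra factor $1+\gamma$. Lemma 1 supplies the exact constants, the formula for every convex loss, and the $\sqrt H$ law for uniform selection. We know of no earlier statement of these results.

The backward walkers in Lemma 1 adapt the duality between voter models and coalescing random walks (Holley & Liggett 1975). Returns with randomized stopping times are used by Yu, Mahmood & Sutton (2018) to define generalized Bellman equations. Identity (6) is related to Kac's return-time formula.

For sampled TD with independent selection and one sample per update, Anonymous (2026) bounds the Bellman error through the value error. This gives a last-iterate floor of order $\bar\omega\sqrt{\alpha H}$, where $\bar\omega^2$ is the mean noise variance at $v_\pi$. Our examples have $\bar\omega=\sigma$, so Theorem 5(c) shows that a floor of this order cannot hold for $\mathcal E_T$ under adaptive orders. Theorem 4(a) removes $H$ for the time average. Its proof is a standard energy argument, close to the Dirichlet-seminorm analysis of Liu & Olshevsky (2021), and we include it as the point of comparison.

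Maximum-norm analyses of dependent orders (Even-Dar & Mansour 2003; Qu & Wierman 2020; Peng 2026) control the value error, a stronger criterion, under coverage assumptions. The smoothing in Theorem 4(c) follows the use of Moreau envelopes by Chen et al. (2020). Adaptive stopping is known to bias sample means (Shin, Ramdas & Rinaldo 2019). Theorem 5(c) shows that bootstrapping can amplify this bias by nearly a full horizon in the Bellman error itself.

## 7 Discussion

A rising squared Bellman error need not indicate instability. Noise-free, on-policy tabular TD can multiply it by about $H/2$ at arbitrarily small step sizes. On the other hand, growth beyond $1/(1-\gamma^2)$ cannot be explained by the order of expected tabular updates. With noise, the order affects the long-run error as well as the transient.

Some gaps remain. Parts (b) and (c) of Theorems 4 and 5 match up to constants at $\alpha=1$, but only up to $\log H$ for small steps. The lower bound in Theorem 2 uses $\alpha=1$, and we have not determined the growth for a fixed $\alpha<1$. Section 5 bounds the noise variance along the run, which is a stronger assumption than bounding it at $v_\pi$. All our results concern tabular prediction.

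# Appendix

## A Proof of Theorem 2

Apply Lemma 1 conditionally on the selected states, and then average over them. The coin vectors $c_0,c_1,\dots$ are then independent, and each coin equals $1$ with probability $\theta=\alpha/n$. Given the trajectory $X$, a walker therefore advances with probability $\theta$ at every step, wherever it is. So $A_t$ and $B_t-1$ are both $\mathrm{Binomial}(t,\theta)$. Writing $b$ for this probability mass function,

$$\Pr(k\in J_t\mid X)=\Pr(A_t\le k\mid X)-\Pr(B_t\le k\mid X)=b(k).\tag{A.1}$$

**Upper bound.** The case $t=0$ is immediate. For $t\ge1$, (5), Jensen's inequality, Minkowski's inequality, and (A.1) give

$$\sqrt{\mathbb E\,BE_2(v_t)}\le\sum_k\gamma^k\sqrt{\mathbb E_d\big[\mathbb 1(k\in J_t)\,\delta_0(X_k)^2\big]}=\|\delta_0\|_2\sum_k\sqrt{\gamma^{2k}b(k)} .$$

Write $\gamma^{2k}b(k)=Z\,b'(k)$, where $Z=(1-\theta(1-\gamma^2))^t\le e^{-(1-\gamma^2)\lambda}$. Then $b'$ is binomial with success probability at most $\theta$, so its variance is at most $\lambda$. Let $\lambda'$ be its mean and put $w_k=1+(k-\lambda')^2/\lambda$. By Cauchy–Schwarz,

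$$\Big(\sum_k\sqrt{b'(k)}\Big)^2\le\sum_kb'(k)w_k\cdot\sum_k\frac1{w_k}\le2\big(1+\pi\sqrt\lambda\big).$$

The last step bounds the sum of a unimodal function by its maximum plus its integral. This proves the displayed inequality of the theorem. Since $\sqrt\lambda\,e^{-\lambda/H}\le\sqrt{H/(2e)}$, the ratio is at most $2+2.7\sqrt H\le5\sqrt H$.

**Lower bound.** Take the $n$-cycle with $r\equiv1$, $v_0=0$, and $\alpha=1$, so that $BE_2(v_0)=1$. Fix $\lambda_0=H/4$ and set $t=\lceil\lambda_0n\rceil$. The selected states determine the coins, so $\delta_t(s)=\sum_{k\in J_t}\gamma^k$. By (A.1),

$$\mathbb E\,\delta_t(s)=\big(1-(1-\gamma)/n\big)^t\longrightarrow e^{-1/4}\qquad(n\to\infty).$$

The gap between the two walkers starts at $1$ and is absorbed at $0$. While it is strictly between $0$ and $n$, the walkers occupy different states. The gap then changes by $+1$ or $-1$ with probability $1/n$ each.

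Let $U_t$ be an unrestricted walk with these increments, started at $0$. The gap reaches $n$ before $0$ with probability at most $1/n$. The reflection principle therefore gives

$$\Pr(\delta_t(s)>0)\le\Pr(U_t\in\{0,1\})+1/n .$$

As $n\to\infty$, $U_t$ converges in law to the difference of two independent Poisson variables of mean $\lambda_0$. By Fourier inversion and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, each point probability of the limit is at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\lambda_0(1-\cos x)}\,dx\le\frac{\sqrt\pi}{4\sqrt{\lambda_0}} .$$

Thus $\limsup_n\Pr(\delta_t(s)>0)\le1/\sqrt{\lambda_0}$. Cauchy–Schwarz gives $\mathbb E\,\delta_t(s)^2\ge(\mathbb E\,\delta_t(s))^2/\Pr(\delta_t(s)>0)$. Hence

$$\liminf_n\mathbb E\,BE_2(v_t)\ge e^{-1/2}\sqrt H/2>0.3\sqrt H .\qquad\square$$

## B Proof of Theorem 4

### B.1 Independent selection

Since $e_t+\delta_t=\gamma Pe_t$, we have $\|e_t+\delta_t\|_2\le\|e_t\|_2$. Equivalently, $2\langle e_t,\delta_t\rangle\le-\|\delta_t\|_2^2$. Let $V_t=\sum_sd(s)e_t(s)^2/\mu(s)$. Averaging (11) over $s_t$ and $\eta_t$ gives

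$$\mathbb E[V_{t+1}\mid v_t]\le V_t+2\alpha\langle e_t,\delta_t\rangle+\alpha^2\big(\|\delta_t\|_2^2+\sigma^2\big)\le V_t-\alpha(1-\alpha)BE_2(v_t)+\alpha^2\sigma^2 .$$

Take expectations and sum over $t<T$. The claim about $\mathcal E_T$ follows from $BE_1^2\le BE_2$ and Jensen's inequality.

### B.2 Orders fixed in advance

Let $\bar\delta_t$ be the Bellman error of the noiseless run from $v_0$. For $u<t$, let $\delta^{(u)}_t$ be the Bellman error of the noiseless, reward-free run that starts from $\mathbf 1_{s_u}$ at time $u+1$. These vectors are deterministic because the order is fixed. By linearity,

$$\delta_t=\bar\delta_t+\alpha\sum_{u<t}\eta_u\,\delta_t^{(u)} .$$

The $\eta_u$ are centered and uncorrelated, so

$$\mathbb E\,\delta_t(s_t)^2\le\bar\delta_t(s_t)^2+\alpha^2\sigma^2\sum_{u<t}\delta_t^{(u)}(s_t)^2 .$$

Multiply by $\alpha d(s_t)$, sum over $t<T$, and apply Theorem 3 with $p=2$ to each run. Since $\|\mathbf 1_s\|_2^2=d(s)$,

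$$\alpha\sum_{t<T}d(s_t)\,\mathbb E\,\delta_t(s_t)^2\le\kappa\big(\|e_0\|_2^2+\alpha^2\sigma^2W_T\big).$$

By Cauchy–Schwarz, the left side is at least $\alpha W_T\mathcal E_T^2$.

### B.3 Adaptive orders

Let $\varepsilon=\sigma\sqrt\alpha/4$ and define

$$\Phi(v)=\min_u\Big\{BE_1(v-u)+\frac{\|u\|_2^2}{2\varepsilon}\Big\},\qquad\text{so that}\quad 0\le\Phi\le BE_1 .$$

By stationarity, $BE_1$ is $(1+\gamma)d(s)$-Lipschitz in coordinate $s$. The minimizer therefore satisfies $|u(s)|\le(1+\gamma)\varepsilon\le2\varepsilon$ for every $s$.

Condition on the past and on $s=s_t$. Let $u$ be the minimizer at $v_t$, and put $w=v_t-u$. Then $|\delta_t(s)-\delta_w(s)|\le4\varepsilon$. Using $u+\alpha\eta_t\mathbf 1_s$ as a candidate at $v_{t+1}$ gives

$$\mathbb E\,\Phi(v_{t+1})\le BE_1\big(w+\alpha\delta_t(s)\mathbf 1_s\big)+\frac{\|u\|_2^2+\alpha^2\sigma^2d(s)}{2\varepsilon}.$$

The Lipschitz bound and (3), applied at $w$, give

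$$\begin{aligned}BE_1\big(w+\alpha\delta_t(s)\mathbf 1_s\big)&\le BE_1(w)-\alpha(1-\gamma)d(s)|\delta_w(s)|+4\varepsilon(1+\gamma)\alpha d(s)\\&\le BE_1(w)-\alpha(1-\gamma)d(s)|\delta_t(s)|+8\varepsilon\alpha d(s).\end{aligned}$$

Combining these inequalities and substituting $\varepsilon$,

$$\mathbb E\,\Phi(v_{t+1})\le\Phi(v_t)-\alpha d(s_t)\Big((1-\gamma)|\delta_t(s_t)|-4\sigma\sqrt\alpha\Big).$$

Take full expectations, sum over $t<T$, and divide by $\alpha(1-\gamma)W_T$. □

## C Proof of Theorem 5

In these examples $v_\pi=0$, the noise $\eta_t$ is the sampled reward, and $d$ is uniform. Hence $\mathcal E_T=T^{-1}\sum_{t<T}\mathbb E|\delta_t(s_t)|$.

### C.1 Uniform selection

Condition on the order. As in Appendix B.2, $\delta_t(s_t)=\alpha\sum_{u<t}\eta_u\delta_t^{(u)}(s_t)$, which is a centered Gaussian.

The noiseless run from $\mathbf 1_{s_u}$ has values in $[0,1]$. Each of its steps therefore changes one value, and each Bellman error, by at most $\alpha$. Its Bellman error at $s_u$ starts at $-1$. Thus $|\delta_t^{(u)}(s_t)|\ge1/2$ whenever $s_u=s_t$ and $0\le t-1-u\le1/(2\alpha)$.

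For large $t$, this window contains at least $1/(2\alpha)$ indices $u$. With probability at least $1/2$, the state $s_t$ was selected at half of them or more. On that event the conditional variance is at least $\alpha\sigma^2/16$. This proves (a).

### C.2 A fixed order

Call $L$ consecutive updates of one state a *group*, and put $\beta=(1-\alpha)^L\le1/H$. A group at state $s$ has the effect

$$v(s)\leftarrow\beta\,v(s)+(1-\beta)\gamma\,v(s+1)+\xi .$$

Here $\xi$ is a weighted sum of the group's rewards. It is independent of the past and has law $\mathcal N(0,\tau^2)$, where

$$\tau^2=\frac{\alpha\sigma^2(1-\beta^2)}{2-\alpha}\ge\frac{\alpha\sigma^2}3 .$$

If a group starts with Bellman error $D$ at $s$, the conditional mean of that error after $i$ updates is $(1-\alpha)^iD$. By Jensen's inequality,

$$\mathbb E\sum_{t\in\text{group}}|\delta_t(s_t)|\ge\frac{1-\beta}{\alpha}\,\mathbb E|D| .\tag{C.1}$$

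Let block $j=0,1,\dots$ consist of one group at state $j\bmod3$. Let $Y_j$ be that state's value at the end of the block, with $Y_j=0$ for $j<0$. Let $D_j$ be its Bellman error at the start of the block. Then

$$Y_j=\beta Y_{j-3}+(1-\beta)\gamma Y_{j-2}+\xi_j,\qquad D_j=\gamma Y_{j-2}-Y_{j-3}.\tag{C.2}$$

Thus $Y_j=\sum_{i=0}^jg_i\xi_{j-i}$, where $g_0=1$, $g_i=0$ for $i<0$, and $g_i=\beta g_{i-3}+(1-\beta)\gamma g_{i-2}$ for $i\ge1$. Since $1-\beta\ge\gamma$, induction gives

$$0\le g_i\le1,\qquad g_{2i}\ge\gamma^{2i},\qquad g_{2i-1}\le i\beta\qquad(i\ge0).$$

For large $j$ and $0\le i<\lfloor H/6\rfloor$, the coefficient of $\xi_{j-2-2i}$ in $D_j$ is therefore

$$\gamma g_{2i}-g_{2i-1}\ge1-\frac{3i+1}H\ge\frac12 .$$

So $D_j$ is a centered Gaussian with variance at least $\tau^2H/48$. Summing (C.1) over the first $\lfloor T/L\rfloor$ blocks proves (b).

### C.3 An adaptive order

Block $j$ again begins with one group at state $j\bmod3$, with noise $\xi_j$. If $(-1)^j\xi_j<0$, the block continues with a second group at the same state, with noise $\xi_j'$. Otherwise it ends. This rule uses only rewards already observed. Now

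$$Y_j=b_jY_{j-3}+(1-b_j)\gamma Y_{j-2}+\zeta_j ,$$

where $(b_j,\zeta_j)$ equals $(\beta,\xi_j)$ after one group and $(\beta^2,\beta\xi_j+\xi_j')$ after two. This pair is independent of earlier blocks, and

$$b:=\mathbb E\,b_j\le\frac1H,\qquad a:=(-1)^j\,\mathbb E\,\zeta_j=\frac{(1-\beta)\tau}{\sqrt{2\pi}} .$$

The signed means $y_j=(-1)^j\mathbb EY_j$ satisfy

$$y_j=-b\,y_{j-3}+(1-b)\gamma\,y_{j-2}+a .$$

Since $b+(1-b)\gamma<1$, they converge to the fixed point

$$y=\frac a{1-\gamma+b(1+\gamma)}\ge\frac{aH}3 .$$

The formula for $D_j$ in (C.2) still holds, so $\mathbb E|D_j|\ge\gamma y_{j-2}+y_{j-3}\to(1+\gamma)y$. The first $\lfloor T/(2L)\rfloor$ blocks are always complete by time $T$. Applying (C.1) to the first group of each gives

$$\liminf_T\mathcal E_T\ge\frac{(1-\beta)\,aH}{6\alpha L}\ge\frac{c\,\sigma H\sqrt\alpha}{\ell}.\qquad\square$$
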